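# The Limits of Value Tracking in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed zeroth-order policy optimization method of Zhang and Zavlanos, agents average their returns by consensus in every episode, and *value tracking* reuses the result of one episode in the next to save consensus steps. In this paper, we determine how much such reuse can save. We consider all linear schemes in which the agents follow a common rule, with arbitrary memory, delay and time variation. If only a bound on the mixing rate is known, reuse saves nothing in the worst case: for every integer budget per episode, restarting consensus in each episode is exactly optimal. If the $n$ distinct nontrivial eigenvalues of a symmetric consensus matrix are known, exact averaging of $K$ episodes still takes $Kn$ steps, but $K+n-1$ steps achieve every positive error tolerance. Both counts are sharp. For intermediate spectral knowledge and small tolerances, a Green function determines the cost per episode within an absolute constant. Finally, we find the minimax error of tracking-based policy gradient estimates, and we show that learning needs only a number of consensus steps per episode that is independent of the target accuracy.

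**Index Terms:** Dynamic Average Consensus, Distributed Zeroth-Order Optimization, Multi-Agent Reinforcement Learning, Communication Lower Bounds

## I. Introduction

In cooperative Multi-Agent Reinforcement Learning (MARL), a team maximizes the average of its members' returns. When no agent sees the global state or the other agents' policies, a global critic is unavailable. Zhang and Zavlanos [1] avoid the need for one. Each agent perturbs its own policy and correlates the perturbation with an estimate of the team return. The only communication is consensus on one scalar per episode.

This consensus is expensive, because it is repeated in every episode. The remedy proposed in [1] is value tracking, in which each episode starts from the previous estimate, corrected by the change in the local return. Corrections of this kind work well for slowly varying signals. The returns, however, are driven by fresh random perturbations, and their episode-to-episode fluctuation is the part that carries the gradient.

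In this paper, we ask: *can a network average many unrelated episodes more cheaply together than one at a time?* The usual polynomial argument for consensus does not answer this. A tracker may mix many episodes into each message, so every episode can take part in every later consensus step.

**Related work:** The method of [1] uses the residual-feedback estimator of [2]. For the same information structure, Tang, Ren and Li [3] exchange tables with one entry per agent. Wang et al. [4] exchange a queue of past values whose length grows with the required accuracy. In a first-order setting, Kuruzov et al. [5] obtain unbiased gradients from finitely many mixing steps, using a broadcast or a walking token.

Value tracking is a form of dynamic average consensus [6], [7]. That literature designs filters for modeled or bandlimited inputs [8], and [7] illustrates their advantage over restarted static consensus on such inputs. We know of no earlier lower bound that covers all these filters in terms of the number of transmitted scalars.

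The theory for a *single* input vector is well developed. Chebyshev iteration is the optimal polynomial method [9], and Green functions govern general spectra [10]. Recent lower bounds for linear systems cover even adaptive randomized algorithms [11], [12]. With known eigenvalues, finite-time consensus takes $n$ steps [13], [14]. Our subject is the joint cost of many vectors.

The gap that we find between exact and approximate averaging is analogous to Schönhage's failure of additivity for border rank [15]. The algorithm behind it resembles Montgomery's batch inversion [16]. Our gradient estimator applies multilevel Monte Carlo [17], [18].

**Contributions:** We prove three groups of results.

1. When only the mixing rate is known, restarting is optimal among all trackers, with the exact constant (Theorem 3.2). The main tool is a Chebyshev inequality for the singular values of matrix polynomials. It also gives a bandwidth law for dynamic average consensus (Corollary 3.3).
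2. When the spectrum is known, a new tracker lowers the cost from the $Kn$ steps of finite-time consensus to $K+n-1$, which is optimal for small tolerances (Theorem 3.5). At high accuracy it is optimal within a constant factor for every compact set of possible eigenvalues (Theorem 3.6).
3. We give matching upper and lower bounds for policy gradient estimation from $K$ episodes and $M$ consensus steps (Theorem 3.10). The resulting method removes the dependence of the per-episode communication on the accuracy, which is present in [1], [4].

Section II sets up the model, and Section III presents the algorithms and results. Section IV works out examples, and Section V concludes.

## II. Preliminaries and Problem Formulation

There are $N\ge2$ agents. Agent $i$ controls a block $\theta_i\in\mathbb R^{d/N}$ of the policy parameter $\theta\in\mathbb R^d$, and the team maximizes $J=\frac1N\sum_iJ_i$. In episode $k$, agent $i$ privately draws a standard normal direction $u_i^k$ and observes the return
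$$y_i^k=J_i(\theta^k+\delta u^k,\xi^k).$$
The noises $\xi^k$ are i.i.d. and independent of the directions.

**Assumption 2.1.** Each $J_i(\cdot,\xi)$ is $L_0$-Lipschitz. For every $\theta$, the variable $J_i(\theta,\xi)$ has mean $J_i(\theta)$ and variance at most $\sigma^2$.

Let $J_{i,\delta}(\theta)=\mathbb E J_i(\theta+\delta u)$ and $J_\delta=\frac1N\sum_iJ_{i,\delta}$. By [19],
$$\nabla J_{i,\delta}(\theta)=\delta^{-1}\mathbb E[J_i(\theta+\delta u)u].\tag{1}$$
As in [1], the goal is $\|\nabla J_\delta\|^2\le\epsilon$. The choice $\delta=\epsilon_J/(\sqrt dL_0)$ also gives $|J_\delta-J|\le\epsilon_J$.

Write $\Pi=\frac1N\mathbf 1\mathbf 1^T$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

**Assumption 2.2.** The consensus matrix $W$ is fixed and doubly stochastic, and $\rho_W=\|W-\Pi\|<1$.

A *consensus step* is one product $x\mapsto Wx$ with $x\in\mathbb R^N$, in which each agent broadcasts one scalar. A round with $r$-dimensional messages counts as $r$ steps. The two schemes of [1] are
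$$\mu^k=W^{N_c}y^k\qquad\text{and}\qquad\mu^k=W^{N_c}(\mu^{k-1}+y^k-y^{k-1}).\tag{2}$$
Both are followed by the update $\theta_i^{k+1}=\theta_i^k+\alpha(\mu_i^k-\mu_i^{k-1})u_i^k/\delta$.

In both schemes, $\mu^k-\mu^{k-1}$ is $W^{N_c}y^k$ plus a vector determined before episode $k$. By (1), the conditional mean of the update is therefore the same in both:
$$\alpha\sum_j[W^{N_c}]_{ij}\nabla_iJ_{j,\delta}(\theta^k).$$
So this particular tracker leaves the gradient bias unchanged. We now consider all linear trackers.

**Definition 2.3.** A *$(K,M)$-tracker* maps $y^1,\dots,y^K\in\mathbb R^N$ to $\mu^1,\dots,\mu^K$ by
$$x^m=\sum_kB_{mk}y^k+\sum_{l<m}A_{ml}Wx^l\quad(1\le m\le M),\qquad
\mu^k=\sum_lD_{kl}y^l+\sum_mC_{km}Wx^m.$$
The real coefficients are common to all agents. They may depend on prior information about $W$.

A tracker uses $M$ consensus steps, with no restriction on memory or delay. Its outputs are $\mu^k=\sum_lP_{kl}(W)y^l$, where
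$$P(\lambda)=D+\lambda C(I-\lambda A)^{-1}B.\tag{3}$$
We call $P$ the *transfer matrix*. It is polynomial because $A$ is strictly lower triangular. The following lemma is the standard bound on McMillan degree [20].

**Lemma 2.4.** Every minor of $P(\lambda)$ has degree at most $M$.

A tracker is *$\eta$-accurate* for $W$ if, for all inputs,
$$\sum_k\|\mu^k-\Pi y^k\|^2\le\eta^2\sum_k\|y^k-\Pi y^k\|^2.\tag{4}$$
For normal $W$, unitary diagonalization shows that (4) is equivalent to
$$P(1)=I,\qquad\|P(\lambda)\|\le\eta\quad\text{for all }\lambda\in E,\tag{5}$$
where $E$ is the set of eigenvalues of $W$ on $\mathbf 1^\perp$. For a family of networks, $E$ is the closure of the union of these sets.

Unless stated otherwise, $W$ is symmetric and $E\subset[-1,1)$ is a nonempty compact set, with gap $\gamma=1-\max E$. Every such set arises from some family, since $\lambda I+(1-\lambda)\Pi$ is doubly stochastic for $N=2$.

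Let $M(K,E,\eta)$ be the least $M$ for which (5) can hold. It is subadditive in $K$, so the optimal number of steps per episode,
$$R(E,\eta)=\lim_{K\to\infty}M(K,E,\eta)/K,$$
exists.

Finally, let $g_E$ be the least constant such that
$$|p(1)|\le e^{g_E\deg p}\max_E|p|\quad\text{for all real polynomials }p,\tag{6}$$
with $g_E=\infty$ if there is none. By the Bernstein–Walsh lemma and its sharpness [21, Sec. 5.5], $g_E$ is the value at $1$ of the Green function of the complement of $E$ with pole at infinity. For finite $E$, $g_E=\infty$. The extremal property of the Chebyshev polynomials $\mathsf T_n$ gives
$$g_{[-\rho,\rho]}=g_\rho:=\operatorname{arcosh}(1/\rho)\ge\sqrt{2(1-\rho)}.$$

## III. Algorithm Design and Theoretical Analysis

We first treat networks for which only the mixing rate is known, and then networks with more spectral information. We then return to policy gradients. All proofs are in the Appendix.

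### A. Value Tracking with a Known Mixing Rate

Let $s_j(\cdot)$ denote singular values, and put $\operatorname{arcosh}^+s=\operatorname{arcosh}\max\{s,1\}$.

**Lemma 3.1.** Let $g_E<\infty$, and let $P$ be the transfer matrix of a $(K,M)$-tracker with $\max_E\|P\|\le1$. Then
$$\sum_{j=1}^K\operatorname{arcosh}^+s_j(P(1))\le Mg_E.$$

For $K=1$ and an interval, this is Chebyshev's inequality. For larger $K$, it says that all input directions share a single budget.

**Theorem 3.2 (Optimality of Restarting).** Let $0<\rho<1$, and consider a $(K,M)$-tracker.

(a) If it is $\eta$-accurate for all doubly stochastic $W$, of all sizes and not necessarily symmetric, with $\rho_W\le\rho$, then $\eta\ge\rho^{M/K}$.

(b) If it is $\eta$-accurate for all symmetric such $W$, then
$$\eta\ge\frac1{\cosh(g_\rho M/K)}.$$

(c) Suppose (4) is required only in expectation, for inputs that are i.i.d. over $k$ with mean zero and finite variance. Then (a) is unchanged, and (b) holds with the bound $e^{-g_\rho M/K}$.

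If $M=N_cK$, then (a) is attained by $\mu^k=W^{N_c}y^k$, and (b) is attained by $\mu^k=\mathsf T_{N_c}(W/\rho)y^k/\mathsf T_{N_c}(1/\rho)$.

The network assumption in [1] is that of part (a). Under it, the scheme *without* tracking is minimax optimal among all trackers. This does not contradict the bounds of [1], which exploit the fact that tracking removes constant differences between the agents' returns. The next result limits the range of frequencies over which such a gain is possible.

Consider a causal, time-invariant tracker that uses $N_c$ steps per episode and outputs $\mu^k=\sum_{s=0}^{k-1}H_s(W)y^{k-s}$. Assume $\sum_s|H_s(\lambda)|<\infty$ for $\lambda\in E\cup\{1\}$, and put $H(\omega,\lambda)=\sum_sH_s(\lambda)e^{\mathrm is\omega}$.

**Corollary 3.3 (Bandwidth Law).** Suppose $|H(\omega,\lambda)|\le\eta(\omega)$ for all $\lambda\in E$, where $\eta$ is even, measurable, and bounded above and below by positive constants. Then
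$$\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{arcosh}^+\frac{|H(\omega,1)|}{\eta(\omega)}\,d\omega\le N_c\,g_E.$$

In particular, preserving the average while reducing disagreement by a factor $\eta_0$ on the band $|\omega|\le\omega_0$ requires
$$N_c\,g_E\ge\frac{\omega_0}{\pi}\operatorname{arcosh}\frac1{\eta_0}.$$
Neither delay nor amplification outside the band relaxes this. The law has the form of the Bode–Fano limit for broadband matching [22].

### B. Value Tracking with Spectral Information

Let $L=I-W$, so that one product with $L$ costs one consensus step. Algorithm 1 folds $K$ episodes into one vector, runs consensus on that vector, and then separates the episodes locally.

> **Algorithm 1: Pipelined Value Tracking**
>
> **Input:** a gain $\tau>0$ and polynomials $q_0,\dots,q_{K-1}$ of degree at most $\nu$.
>
> 1. Set $x^1=y^1$.
> 2. For $k=2,\dots,K$, set $x^k=y^k+\tau Lx^{k-1}$.
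> 3. Compute and store $Lx^K,L^2x^K,\dots,L^\nu x^K$.
>
> **Output:** $\mu^k=x^k-q_{K-k}(L)x^K$ for $k=1,\dots,K$.

The algorithm is a $(K,K-1+\nu)$-tracker.

**Lemma 3.4.** Let $\tau\gamma>1$, and let $\phi$ be a function with $|\phi|\le\beta$ on $1-E$. Suppose that, for $0\le j<K$,
$$q_j(0)=0,\qquad q_j(\ell)=(1-\phi(\ell))(\tau\ell)^{-j}\quad\text{for }\ell\in1-E.$$
Then Algorithm 1 satisfies (5) with
$$\eta=\frac1{\tau\gamma-1}+K(2\tau)^K\beta.$$

For a finite spectrum, interpolation gives $\beta=0$. A larger gain then improves the accuracy without any additional steps.

**Theorem 3.5 (Cost of Tracking with a Known Spectrum).** Let $E$ consist of $n$ points. For every $K\ge1$:

(a) $M(K,E,0)=Kn$.

(b) $M(K,E,\eta)\le K+n-1$ for every $\eta>0$, with equality for all sufficiently small $\eta>0$.

Moreover, $R(E,0)=n$, whereas $R(E,\eta)=1$ for all $0<\eta<1$.

Theorems 3.2 and 3.5 describe two extremes of prior knowledge. The next theorem covers the cases between them, with the convention $1/\infty=0$.

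**Theorem 3.6 (Cost of Tracking with an Arbitrary Spectral Set).** For every nonempty compact $E\subset[-1,1)$ and all $\eta,\kappa\in(0,1)$,
$$\max\Big\{1,\frac{\operatorname{arcosh}(1/\eta)}{g_E}\Big\}\le R(E,\eta)\le2+\frac{\log\big(36/(\kappa\gamma^3\eta)\big)}{(1-\kappa)g_E}.$$
The upper bound is achieved by Algorithm 1. For $\eta\le\gamma/4$ and $\kappa=1/2$, the two bounds differ by a factor of at most $12$, uniformly in $E$.

**Remark 3.7.** Algorithm 1 is analyzed in exact arithmetic, and its messages grow exponentially in $K$. It also needs precise eigenvalues, and this need is unavoidable.

Let $E\subset(-1,1)$ have $n$ points, and let $p$ be the polynomial of degree $n$ that vanishes on $E$ and has $p(1)=1$. For small $\beta$, the set $E_\beta=p^{-1}([-\beta,\beta])$ consists of $n$ short real intervals. The formula for Green functions of polynomial preimages [23] gives $g_{E_\beta}=\operatorname{arcosh}(1/\beta)/n$. Hence
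$$R(E_\beta,\eta)\ge n\,\frac{\operatorname{arcosh}(1/\eta)}{\operatorname{arcosh}(1/\beta)}.$$
Any tracker that uses a bounded number of steps per episode therefore needs $\log(1/\beta)$ to be at least of order $n\log(1/\eta)$.

### C. Policy Gradient Estimation with Value Tracking

Learning does not require every team return to be accurate, because errors may cancel across episodes. To measure what learning needs, run $K$ episodes at a fixed $\theta$, apply any tracker, and let agent $i$ form
$$\widehat\nabla_i=\frac1\delta\sum_{k=1}^K\mu_i^ku_i^k.\tag{7}$$
We no longer require $P(1)=I$. Sample averaging, residual feedback, linear baselines and eligibility traces can all be absorbed into $P$.

The bias of (7) is governed by $\operatorname{tr}P$, and its variance by $\|P\|_F$. The next lemma relates the two.

**Lemma 3.8.** Let $g_E<\infty$, and let $P$ be the transfer matrix of a $(K,M)$-tracker. Suppose that $\operatorname{tr}(P(1)-P(\lambda))\ge a>0$ and $\|P(1)-P(\lambda)\|_F\le b$ for all $\lambda\in E$. Then $a^2\le2Mg_Eb^2$.

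For the matching estimator, define
$$m_\rho=\Big\lceil\frac{\operatorname{arcosh}2}{g_\rho}\Big\rceil\le\big\lceil(1-\rho)^{-1/2}\big\rceil,\qquad\varphi(\lambda)=\frac{\mathsf T_{m_\rho}(\lambda/\rho)}{\mathsf T_{m_\rho}(1/\rho)}.$$
Put $\psi_0=\varphi$ and $\psi_j=\varphi^{j+1}-\varphi^j$ for $j\ge1$.

> **Algorithm 2: Multilevel Residual Feedback**
>
> **Input:** a policy $\theta$ and a batch size $S=2^{h+2}$, with $h\ge0$ an integer.
>
> 1. For each level $j=0,\dots,h$, run $2^{h-j}$ fresh pairs of episodes at $\theta$.
> 2. For a pair at level $j$, let $y'$ and $y$ be the first and second returns, and let $u$ be the second direction. Agent $i$ computes $[\psi_j(W)(y-y')]_i\,u_i/\delta$.
>
> **Output:** $\widehat\nabla_i$, the sum over levels of the within-level averages.

**Lemma 3.9.** Let Assumption 2.1 hold, let $W$ be symmetric with $\rho_W\le\rho$, and put $V=d(L_0^2+\sigma^2/\delta^2)$. Algorithm 2 has the form (7). It uses $S-2$ episodes and at most $m_\rho(S-2)$ consensus steps, and
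$$\mathbb E\|\widehat\nabla-\nabla J_\delta(\theta)\|^2\le145\,V/S.$$

Let $\mathcal R(K,M)$ be the minimax mean-square error of (7). The infimum is over $(K,M)$-trackers. The supremum is over returns satisfying Assumption 2.1 and symmetric $N\times N$ consensus matrices with $\rho_W\le\rho$.

**Theorem 3.10 (Minimax Error of Policy Gradient Estimation).** Let $N$ be even, $1/2\le\rho<1$, and $K,M\ge1$. Then
$$\frac1{64}\le\frac{\mathcal R(K,M)}{\min\big\{L_0^2,\ V/\min\{K,Mg_\rho\}\big\}}\le800.$$

One useful episode therefore costs $\Theta(1/g_\rho)$ consensus steps. The factor $\log(1/\eta)$ that Theorem 3.2 forces for tracking the values is not needed for estimating the gradient.

**Corollary 3.11 (Learning Rate with Accuracy-Independent Communication).** Under the hypotheses of Lemma 3.9, let $\Delta=\sup J_\delta-J_\delta(\theta^0)<\infty$. Run $\theta^{t+1}=\theta^t+(\delta/L_0)\widehat\nabla^t$, using Algorithm 2 with $S\ge290V/\epsilon$. For every positive integer $T\ge4L_0\Delta/(\delta\epsilon)$,
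$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J_\delta(\theta^t)\|^2\le\epsilon.$$
On average, the method uses at most $\lceil(1-\rho)^{-1/2}\rceil$ consensus steps per episode.

For comparison, the guarantee with value tracking in [1] uses on the order of $\log\big(d^{1.5}\sigma/(\sqrt\epsilon\,\epsilon_J)\big)/\log(1/\rho)$ steps per episode. For fixed $L_0,\sigma,\Delta$, our episode count is $O(d^{2.5}\epsilon_J^{-3}\epsilon^{-2})$, which is no larger than that of [1].

**Remark 3.12.** Parts (a) and (b) of Theorem 3.2, and the lower bounds in Theorems 3.5 and 3.6, extend to differentiable nonlinear rules common to all agents. At zero input, all agents hold the same values, whatever $W$ is. The derivative at that input is thus a tracker, and (4) passes to it by scaling the input to zero. A similar linearization is used in [24].

The bounds do not cover protocols with agent-specific roles, such as routing on a spanning tree. Theorem 3.10 concerns estimators of the form (7), so it excludes methods that share the exploration directions. It is not a lower bound on the total cost of optimization.

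## IV. Examples

The numbers in this section are evaluations of the formulas above, not simulations.

The experiments in [1] use a chain of 16 agents. Give each edge weight $1/2$. The nontrivial eigenvalues are then $\cos(j\pi/16)$ for $1\le j\le15$, so $\rho\approx0.9808$ and $g_\rho\approx0.1976$. The table lists consensus steps per episode.

| Prior information | Tolerance | Necessary | Sufficient |
|---|---|---|---|
| $\rho_W\le\rho$ | $0.01$ | $237.3$ | $238$ |
| $\rho_W\le\rho$, $W$ symmetric | $0.01$ | $26.8$ | $27$ |
| Spectrum known | $0$ | $15$ | $15$ |
| Spectrum known | any $\eta\in(0,1)$ | $1$ | $1+14/K$ |

With the information in the second row and $N_c=1$, a time-invariant tracker can reach tolerance $0.01$ on less than $3.8\%$ of the frequency band. With the same information, Algorithm 2 supports learning to any accuracy with at most $7$ steps per episode.

The smallest saving in Theorem 3.5 can be checked by hand. On a chain of three agents with the same weights, $L$ has eigenvalues $0$, $1/2$ and $3/2$. For two episodes, set $x=y^2+\tau Ly^1$ and compute $Lx$ and $L^2x$. Then
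$$x-\tfrac13(8Lx-4L^2x)=\Pi y^2,\qquad y^1-\tfrac1{9\tau}(52Lx-32L^2x)=\Pi y^1-\tau^{-1}L^+y^2,$$
where $L^+$ is the pseudoinverse. Three steps give accuracy $2/\tau$ for every $\tau>0$, whereas exact averaging needs four.

## V. Conclusion

We determined when reuse across episodes reduces the number of consensus steps in cooperative MARL. With only a mixing bound, restarting is exactly optimal. With a known spectrum, one step per episode suffices asymptotically for every positive tolerance, although exact averaging admits no saving. Policy gradient estimation is cheaper than accurate value tracking, but it still costs $\Theta(1/g_\rho)$ steps per useful episode when only the mixing bound is known. The exact optimum at non-integer budgets and the optimal cost under quantized messages remain open.

## References

[1] Y. Zhang and M. M. Zavlanos, "Cooperative multi-agent reinforcement learning with partial observations," arXiv:2006.10822.

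[2] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "A new one-point residual-feedback oracle for black-box learning and control," *Automatica*, vol. 136, 2022.

[3] Y. Tang, Z. Ren, and N. Li, "Zeroth-order feedback optimization for cooperative multi-agent systems," *Automatica*, vol. 148, 2023.

[4] W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. Dörfler, "Online feedback optimization over networks: A distributed model-free approach," arXiv:2403.19834.

[5] I. Kuruzov, A. Agafonov, V. Abronin, D. Dvinskikh, and A. Gasnikov, "Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle," arXiv:2611.04597.

[6] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[7] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus," *IEEE Control Systems Magazine*, vol. 39, 2019.

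[8] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "Feedforward estimators for the distributed average tracking of bandlimited signals in discrete time with switching graph topology," *IEEE Conference on Decision and Control*, 2016.

[9] G. H. Golub and R. S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numerische Mathematik*, vol. 3, 1961.

[10] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Review*, vol. 40, 1998.

[11] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[12] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, "A new angle on matrix-vector complexity," arXiv:2611.31955.

[13] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *American Control Conference*, 2007.

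[14] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, 2014.

[15] A. Schönhage, "Partial and total matrix multiplication," *SIAM Journal on Computing*, vol. 10, 1981.

[16] P. L. Montgomery, "Speeding the Pollard and elliptic curve methods of factorization," *Mathematics of Computation*, vol. 48, 1987.

[17] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, 2008.

[18] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, vol. 63, 2015.

[19] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Foundations of Computational Mathematics*, vol. 17, 2017.

[20] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[21] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

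[22] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *Journal of the Franklin Institute*, vol. 249, 1950.

[23] V. Totik, "Polynomial inverse images and polynomial inequalities," *Acta Mathematica*, vol. 187, 2001.

[24] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[25] F. Avram, "On bilinear forms in Gaussian random variables and Toeplitz matrices," *Probability Theory and Related Fields*, vol. 79, 1988.

## Appendix

### A. Proofs of Lemmas 2.4 and 3.1

*Lemma 2.4.* Every square submatrix of $P$ again has the form (3), so it suffices to treat the determinant. Since $\det(I-\lambda A)=1$, the Schur complement formula gives
$$\det P(\lambda)=\det\begin{pmatrix}I-\lambda A&-B\\ \lambda C&D\end{pmatrix}.$$
Only the first $M$ columns depend on $\lambda$, and they are affine in $\lambda$. ∎

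*Lemma 3.1.* Let $s_1,\dots,s_r$ be the singular values of $P(1)$ that exceed $1$. We may assume $r\ge1$. Let the columns of $U\in\mathbb R^{K\times r}$ be corresponding orthonormal right singular vectors, and put
$$G(\lambda)=U^TP(\lambda)^TP(\lambda)U.$$

By the Cauchy–Binet formula, the minors of $PU$ are linear combinations of minors of $P$, so they have degree at most $M$. By the same formula, each principal minor of $G$ is a sum of squares of minors of $PU$. Therefore $\det(G(\lambda)-tI)$ has degree at most $2M$ in $\lambda$, for every constant $t$.

Factoring $\mathsf T_n(2x-1)$ into $n$ linear factors now shows that
$$F_n(\lambda)=\det\mathsf T_n(2G(\lambda)-I)$$
has degree at most $2Mn$. For $\lambda\in E$, the eigenvalues of $G(\lambda)$ lie in $[0,1]$, so $|F_n(\lambda)|\le1$. At $\lambda=1$,
$$F_n(1)=\prod_{j\le r}\cosh(2n\operatorname{arcosh}s_j)\ge2^{-r}\exp\Big(2n\sum_{j\le r}\operatorname{arcosh}s_j\Big).$$
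By (6), $F_n(1)\le e^{2Mng_E}$. Take logarithms, divide by $2n$, and let $n\to\infty$. ∎

### B. Proof of Theorem 3.2

For (b), condition (5) holds with $E=[-\rho,\rho]$. We have $\eta>0$, since a polynomial that vanishes on an interval cannot equal $I$ at $1$. Lemma 3.1 applied to $P/\eta$ gives $K\operatorname{arcosh}^+(1/\eta)\le Mg_\rho$, which is the claim.

Since (c) implies (a), it remains to prove (c). Random inputs proportional to $\mathbf 1$ force $P(1)=I$. Let $W$ be normal, with eigenvalue $\lambda$ on $\mathbf 1^\perp$. Take i.i.d. centered inputs in the real invariant subspace belonging to $\lambda$ and $\bar\lambda$. Cross terms between episodes have mean zero, so the expected left side of (4) equals $\|P(\lambda)\|_F^2\,\mathbb E\|y^1\|^2$. Hence $\|P(\lambda)\|_F^2\le K\eta^2$. The arithmetic–geometric mean inequality for the squared singular values gives
$$|\det P(\lambda)|\le\eta^K.\tag{8}$$
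In the symmetric case, (6) and Lemma 2.4 now yield $1\le e^{Mg_\rho}\eta^K$.

In the general case, take $W=\rho Z+(1-\rho)\Pi$, where $Z$ is the cyclic shift. This matrix is normal, positive and doubly stochastic, and $\rho_W=\rho$. Its nontrivial eigenvalues are $\rho e^{2\pi\mathrm ij/N}$ for $1\le j<N$. As $N$ varies, these are dense in the circle $|\lambda|=\rho$, so (8) holds on that circle. The maximum principle for $\lambda^{-M}\det P(\lambda)$ outside the circle gives $1\le\rho^{-M}\eta^K$.

For attainment in (a), use $W^{N_c}y-\Pi y=(W-\Pi)^{N_c}(y-\Pi y)$. For attainment in (b), use $|\mathsf T_{N_c}|\le1$ on $[-1,1]$ and $\mathsf T_{N_c}(1/\rho)=\cosh(N_cg_\rho)$. ∎

### C. Proof of Corollary 3.3

We may assume $g_E<\infty$. Let $\mathcal T_K(f)$ be the $K\times K$ Toeplitz matrix with bounded symbol $f$. We use two standard facts. First, $\|\mathcal T_K(f)\|\le\|f\|_\infty$. Second, the Avram–Parter theorem [25] states that, for every continuous $F$,
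$$\frac1K\sum_jF\big(s_j(\mathcal T_K(f))\big)\to\frac1{2\pi}\int_{-\pi}^\pi F(|f(\omega)|)\,d\omega.$$

Let $f$ be the outer function on the unit disc with boundary modulus $1/\eta$ and $f(0)>0$. It is bounded, and its Taylor coefficients are real because $\eta$ is even.

The first $K$ episodes define a $(K,N_cK)$-tracker with transfer matrix $\mathcal T_K(H(\cdot,\lambda))$. Prefiltering the inputs by $\mathcal T_K(f)$ costs no consensus steps. Both matrices are lower triangular Toeplitz, so the new transfer matrix is $\mathcal T_K(H(\cdot,\lambda)f)$. Its norm is at most $1$ on $E$. Apply Lemma 3.1, divide by $K$, and use the Avram–Parter theorem with $F=\operatorname{arcosh}^+$. ∎

### D. Proof of Lemma 3.4

On an eigenvector of $L$ with eigenvalue $\ell$, the recursion gives $x^k=\sum_{l\le k}(\tau\ell)^{k-l}y^l$. For $\ell=0$, we obtain $\mu^k=y^k$, so $P(1)=I$.

For $\ell\in1-E\subset[\gamma,2]$,
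$$q_{K-k}(\ell)x^K=(1-\phi(\ell))\sum_{l=1}^K(\tau\ell)^{k-l}y^l.$$
Subtracting this from $x^k$ gives
$$P_{kl}(1-\ell)=-(\tau\ell)^{k-l}1_{\{l>k\}}+\phi(\ell)(\tau\ell)^{k-l}.$$
The first matrix is a sum of weighted shifts, with norm at most $\sum_{s\ge1}(\tau\gamma)^{-s}=1/(\tau\gamma-1)$. Since $1<\tau\ell\le2\tau$, the entries of the second matrix have modulus at most $\beta(2\tau)^K$. Its norm is at most $K$ times this bound. ∎

### E. Proof of Theorem 3.5

Write $E=\{\lambda_1,\dots,\lambda_n\}$ and $\ell_j=1-\lambda_j>0$.

*Part (a).* If $P(\lambda_j)=0$, then $(\lambda-\lambda_j)^K$ divides $\det P$. Since $\det P(1)=1$, Lemma 2.4 gives $M\ge Kn$. Applying $\prod_j(W-\lambda_jI)/(1-\lambda_j)$ to each input attains this count.

*Upper bound in (b).* Let $q_j$ interpolate the value $0$ at $0$ and the values $(\tau\ell_i)^{-j}$ at the points $\ell_i$. Then $\nu=n$, and Lemma 3.4 applies with $\beta=0$. Take $\tau=(1+1/\eta)/\gamma$.

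*Lower bound in (b).* Suppose (5) holds with $M\le K+n-2$. The matrix $I-P$ also has the form (3), so
$$f(\ell)=\det(I-P(1-\ell))$$
has degree at most $M$. Every entry of $I-P(1-\ell)$ vanishes at $\ell=0$. Thus $\ell^{-K}f(\ell)$ is a polynomial of degree at most $n-2$, and it is zero if $n=1$. Its divided difference at $\ell_1,\dots,\ell_n$ therefore vanishes:
$$\sum_jc_j\ell_j^{-K}f(\ell_j)=0,\qquad c_j=\prod_{i\ne j}(\ell_j-\ell_i)^{-1}.$$

The eigenvalues of $P(\lambda_j)$ have modulus at most $\eta$, so $|f(\ell_j)-1|\le(1+\eta)^K-1$. Hence
$$\Big|\sum_jc_j\ell_j^{-K}\Big|\le\big((1+\eta)^K-1\big)\sum_j|c_j|\ell_j^{-K}.$$
The sum on the left is a divided difference of $\ell^{-K}$. It is nonzero, because no derivative of $\ell^{-K}$ vanishes on $(0,\infty)$. The inequality thus fails for all $\eta$ below a positive threshold that depends only on $K$ and $E$.

*The rates.* For any $E$, any $\lambda\in E$ and any $\eta<1$, condition (5) makes $P(1)-P(\lambda)$ invertible. By (3), this matrix factors through $B$, so its rank is at most $M$. Therefore
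$$M(K,E,\eta)\ge K.\tag{9}$$
Together with (a) and (b), this gives the stated values of $R$. ∎

### F. Proof of Theorem 3.6

The lower bound follows from (9) and from Lemma 3.1 applied to $P/\eta$. For the upper bound, we work in the variable $\ell$ and put $\Lambda=1-E\subset[\gamma,2]$.

*Step 1: a polynomial that is small on $\Lambda$.* The polynomial $1-2\ell/(2+\gamma)$ has modulus at most $(2-\gamma)/(2+\gamma)<e^{-\gamma}$ on $\Lambda$. Hence $g_E>\gamma$.

Fix a finite $g$ with $\gamma\le g<g_E$. By the definition of $g_E$, there is a polynomial
$$p(\ell)=\prod_{s=1}^m(1-w_s\ell),\qquad m\ge1,\qquad\max_\Lambda|p|\le e^{-gm}.$$
Replace each $w_s\in\mathbb C$ by its nearest point in the interval $[1/2,1/\gamma]$. For $\ell\in\Lambda$, that interval contains $1/\ell$, so the replacement does not increase $|1-w_s\ell|=\ell\,|1/\ell-w_s|$. We may therefore assume that $w_s\in[1/2,1/\gamma]$.

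*Step 2: flattening at zero.* Put $r=\kappa\gamma^2/3$. For complex $\ell$ with $|\ell|\le r$,
$$|1-w_s\ell|\ge1-\kappa\gamma/3\ge e^{-\kappa\gamma}\ge e^{-\kappa g},$$
where the middle inequality uses $\kappa\gamma\le2$.

For an integer $t\ge1$, expand $p^{-t}=\sum_sc_s\ell^s$ at zero. Cauchy's estimate gives $|c_s|\le e^{\kappa gmt}r^{-s}$. Define
$$\phi(\ell)=p(\ell)^t\sum_{s<K}c_s\ell^s.$$
Then $\ell^K$ divides $1-\phi$, and $\deg\phi\le mt+K-1$. Since $r<2$, on $\Lambda$ we have
$$|\phi|\le\beta:=K(2/r)^Ke^{-(1-\kappa)gmt}.$$

*Step 3: the tracker.* Take $\tau=3/(\gamma\eta)$ and $q_j=(1-\phi)(\tau\ell)^{-j}$. For $j<K$, these are polynomials that vanish at zero. By Lemma 3.4, the error is at most
$$\frac\eta2+K^2\Gamma^Ke^{-(1-\kappa)gmt},\qquad\Gamma=\frac{4\tau}r=\frac{36}{\kappa\gamma^3\eta}.$$
This is at most $\eta$ for some $t$ with
$$mt\le m+\frac{K\log\Gamma+\log(2K^2/\eta)}{(1-\kappa)g}.$$
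The tracker uses at most $2K+mt$ steps, and $m$ does not depend on $K$. Divide by $K$, let $K\to\infty$, and then let $g\uparrow g_E$.

Finally, let $\kappa=1/2$ and $\eta\le\gamma/4\le1/2$. Then $\Gamma\le\frac98\eta^{-4}\le\eta^{-5}$. The upper bound is thus at most $2+10\operatorname{arcosh}(1/\eta)/g_E$, which is at most $12$ times the lower bound. ∎

### G. Proof of Lemma 3.8

Put $t=a/b^2$ and $X(\lambda)=I-t(P(1)-P(\lambda))$. This matrix has the form (3), so $\det X$ has degree at most $M$. Also, $\det X(1)=1$.

For $\lambda\in E$, apply $x\le e^{x-1}$ to the eigenvalues of $X^TX$:
$$(\det X(\lambda))^2\le\exp\big(\|X(\lambda)\|_F^2-K\big)\le\exp(-2ta+t^2b^2)=e^{-a^2/b^2}.$$
By (6), $1\le\exp\big(Mg_E-a^2/(2b^2)\big)$. ∎

### H. Proof of Lemma 3.9

To obtain the form (7), set $\mu=0$ for the first episode of a pair and $\mu=2^{j-h}\psi_j(W)(y-y')$ for the second. The number of episodes is $2\sum_{j\le h}2^{h-j}=S-2$. A pair at level $j$ takes $(j+1)m_\rho$ steps, so the total number of steps is
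$$m_\rho\sum_{j\le h}(j+1)2^{h-j}=m_\rho(S-h-3).$$
Since $\varphi(1)=1$ and $|\varphi|\le1/2$ on $[-\rho,\rho]$,
$$\|\psi_j(W)\|\le\tfrac32\,2^{-j},\qquad\|\varphi(W)^{h+1}-\Pi\|\le2/S.\tag{10}$$

*Bias.* Put $\Phi=\varphi(W)^{h+1}-\Pi$. The levels telescope, and $y'$ is independent of $u$. By (1), the bias of block $i$ is therefore $\sum_j\Phi_{ij}\nabla_iJ_{j,\delta}(\theta)$. Each row of $\Phi$ has norm at most $2/S$. By the Cauchy–Schwarz inequality, the total squared bias is at most
$$\frac4{S^2}\sum_j\|\nabla J_{j,\delta}(\theta)\|^2\le\frac{4NL_0^2}{S^2}\le\frac VS.$$

*Variance.* Let $f$ be a Lipschitz function of $u$, and let $v$ be one coordinate of $u$. Gaussian integration by parts gives
$$\mathbb E[v^2f^2]=\mathbb Ef^2+2\mathbb E[vf\,\partial_vf]\le\mathbb Ef^2+\tfrac12\mathbb E[v^2f^2]+2\mathbb E(\partial_vf)^2.$$
Thus $\mathbb E[v^2f^2]\le2\mathbb Ef^2+4\mathbb E(\partial_vf)^2$.

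Let $\Psi=\psi_j(W)$ and $f_i=[\Psi(y-y')]_i$. Apply the last inequality to $f_i$, conditionally on $y'$ and the noise. Summing over the coordinates of $u_i$ and then over $i$ gives
$$\mathbb E\sum_if_i^2\|u_i\|^2\le\|\Psi\|^2\Big(\frac{2d}N\,\mathbb E\|y-y'\|^2+4N\delta^2L_0^2\Big).$$

The Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, and Assumption 2.1 give $\operatorname{Var}y_i\le\delta^2L_0^2+\sigma^2$. Hence $\mathbb E\|y-y'\|^2\le2N(\delta^2L_0^2+\sigma^2)$. Since $N\le d$, one sample at level $j$ has second moment at most $8\|\Psi\|^2V$.

The pairs are independent, so by (10) the total variance is at most
$$\sum_{j\le h}2^{j-h}\cdot8V\cdot\tfrac94\,4^{-j}\le36\cdot2^{-h}V=144V/S.$$
Adding the squared bias gives the bound. ∎

### I. Proof of Theorem 3.10

*Lower bound.* Fix a tracker with worst-case error $\varepsilon$. Choose $w\in\mathbb R^d$ with $\|w\|=L_0$, and $s\in\{\pm1\}^N$ with $\mathbf 1^Ts=0$. For $c\in\{\mathbf 1,s\}$, consider the returns
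$$J_i(\vartheta,\xi)=c_i\big(\langle w,\vartheta-\theta\rangle+\sigma\xi\big),\qquad\xi\sim\mathcal N(0,1).$$
We associate an instance with each $\lambda\in[-\rho,\rho]\cup\{1\}$:

- For $\lambda=1$, take $c=\mathbf 1$ and $W=\Pi$. The true gradient is $w$.
- For $|\lambda|\le\rho$, take $c=s$ and $W=\Pi+\lambda ss^T/N$. The true gradient is $0$.

Each $W$ is admissible and satisfies $Wc=\lambda c$. Hence $\widehat\nabla_i=c_iY_i$, where
$$Y=\sum_{k,l}P_{kl}(\lambda)z_lu^k,\qquad z_l=\langle w,u^l\rangle+\sigma\xi^l/\delta.$$

We have $\mathbb EY=\operatorname{tr}P(\lambda)\,w$. The components of the $u^k$ orthogonal to $w$ are independent of all the $z_l$. So the component of $Y$ orthogonal to $w$ has second moment
$$(d-1)(L_0^2+\sigma^2/\delta^2)\|P(\lambda)\|_F^2\ge\tfrac12V\|P(\lambda)\|_F^2.$$
The block signs $c_i$ do not change $\|Y\|$. Therefore, in every instance,
$$L_0^2\big(\operatorname{tr}P(\lambda)-1_{\{\lambda=1\}}\big)^2+\tfrac12V\|P(\lambda)\|_F^2\le\varepsilon.$$

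If $\varepsilon\ge L_0^2/16$, the lower bound holds. Otherwise $\operatorname{tr}P(1)\ge3/4$ and $\operatorname{tr}P(\lambda)\le1/4$ on $[-\rho,\rho]$, while $\|P(\lambda)\|_F^2\le2\varepsilon/V$ in all instances.

The inequality $(\operatorname{tr}P(1))^2\le K\|P(1)\|_F^2$ gives $\varepsilon\ge9V/(32K)$. Lemma 3.8 with $a=1/2$ and $b^2=8\varepsilon/V$ gives $\varepsilon\ge V/(64Mg_\rho)$. Together, these prove the lower bound.

*Upper bound.* The zero estimator has error at most $L_0^2$. Since $\rho\ge1/2$, we have $g_\rho\le\operatorname{arcosh}2$, and so $m_\rho\le2.64/g_\rho$. Put
$$S_0=\min\{K,M/m_\rho\}\ge\min\{K,Mg_\rho\}/2.64.$$
If $S_0\ge4$, apply Lemma 3.9 with the largest power of two $S\le S_0$. The error is at most $290V/S_0$. If $S_0<4$, the zero estimator has error at most $V\le4V/S_0$. In both cases, the error is at most $800V/\min\{K,Mg_\rho\}$. ∎

### J. Proof of Corollary 3.11

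By (1), for every unit vector $v$,
$$\langle\nabla J_\delta(\theta)-\nabla J_\delta(\theta'),v\rangle\le\frac{L_0}\delta\|\theta-\theta'\|\,\mathbb E|\langle u,v\rangle|.$$
So $\nabla J_\delta$ is $(L_0/\delta)$-Lipschitz. With stepsize $\delta/L_0$, this gives
$$J_\delta(\theta^{t+1})\ge J_\delta(\theta^t)+\frac\delta{2L_0}\Big(\|\nabla J_\delta(\theta^t)\|^2-\|\widehat\nabla^t-\nabla J_\delta(\theta^t)\|^2\Big).$$
Take expectations, apply Lemma 3.9 conditionally on $\theta^t$, and sum over $t$:
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J_\delta(\theta^t)\|^2\le\frac{2L_0\Delta}{\delta T}+\frac{145V}S\le\epsilon.$$
The communication count is that of Lemma 3.9. ∎
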